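# Nearly Sharp Clearance Bounds for Navigation of Convex Robots among Discs in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The InPTC scheme of Shao et al. encloses a wheeled robot in a circle and assumes that every gap between obstacles is wider than that circle. We determine how far this assumption can be relaxed by any planner or controller. A convex robot of diameter $L$ and width $w$ moves in the plane among finitely many discs of radius at most $a$, and its start and goal each have an obstacle-free enclosing disc. Put $b=\min\{L,w+a\}$ and $\kappa=L/b$. The least gap that guarantees a collision-free motion is
$$\sqrt{Lb}\,\exp\big((\ln\kappa)^{1/2+o(1)}\big)\qquad(\kappa\to\infty),$$
and it is of order $L$ when $\kappa$ is bounded. Thus a gap comparable to the diameter is necessary among large discs. Among small discs, little more than the square root of the robot's area suffices. No constant multiple of that square root is enough, as we show by constructing a cage. Above the threshold, a robot that knows the map and can reverse reaches any neighborhood of the goal pose by a prescribed time, despite bounded matched disturbances.

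## I. Introduction

A navigation guarantee for a wheeled mobile robot (WMR) needs an assumption on how crowded the workspace is. In InPTC [1], the controller steers an off-axis point and leaves the heading uncontrolled. The body is therefore replaced by a circle about that point, and the obstacles must be separated by more than the circle's diameter. For a slender robot, such as one carrying a beam, this is far more than the body needs to pass through one gap. However, passing each gap separately does not ensure passage through all of them, because a long body may have no room to turn.

Earlier results that bear on the necessary gap fall into two groups. On the sufficient side, the reactive methods in [1]–[4] treat the robot as a ball, which requires gaps of at least the diameter $L$. On the necessary side, a fence of points spaced more closely than the width $w$ cannot be crossed [5]. Dense forests give a stronger obstruction. Alon [6] constructed uniformly separated planar sets that meet every rectangle of width $\epsilon$ and length $\epsilon^{-1}2^{C\sqrt{\log(1/\epsilon)}}$. Such a forest leaves no placement for the robot at all. By an area count, that requires gaps $O(\sqrt{Lw})$, so even a positive solution of Danzer's problem [7] could give no more. Other work certifies caging in a given environment [8] or studies flight through random forests [9]. We know of no earlier worst-case guarantee at gaps $o(L)$.

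This paper makes two contributions, both for disc obstacles in the plane.

1. We prove that gaps of $\sqrt{Lb}\,\kappa^{o(1)}$ suffice to connect any two poses that have free enclosing discs. This improves on the enclosing-circle assumption by the factor $\kappa^{1/2-o(1)}$. The resulting motions can be executed with a practical prescribed-time guarantee like that of [1], although the planning uses a map.
2. We construct cages with gaps $c\sqrt{Lb}\,e^{c\sqrt{\ln\kappa}}$, beyond the reach of any dense forest. The two bounds match up to a factor $\ln\ln\kappa$ in the exponent of the correction term.

The cage adapts the Venetian-blind constructions of Kakeya theory [10], [11], with a recursion resembling Bennett's reversible simulation [12]. The passage theorem applies Kaufman's projection argument [13] scale by scale, in the spirit of [14]. The controller combines the transverse functions of Morin and Samson [15] with the barrier feedback of [1], and we claim no novelty for it.

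Section II formulates the problem, Section III proves the results, and Section IV concludes. The Appendix proves the main technical lemma.

*Notations:* The letters $c,C$ and all implied constants are positive and absolute. A *line* is an affine function $z:\mathbb R\to\mathbb R$, with slope $z'$. For a compact interval $I$ of length $|I|$, put $\|z\|_I=\max_I|z|$. Lines form a plane, in which the balls of $\|\cdot\|_I$ are parallelograms.

## II. Problem Statement

### A. Kinematics and footprint

The pose $\mathbf q=(\bar{\mathbf x},\theta)$ of the WMR obeys
$$\dot{\mathbf q}=\begin{bmatrix}\cos\theta&0\\ \sin\theta&0\\0&1\end{bmatrix}(\mathbf u+\mathbf u_d),\qquad \mathbf u\in\mathbb R^2. \tag{1}$$

**Assumption 1.** The disturbance $\mathbf u_d$ is measurable and bounded. Its bound is unknown.

The footprint $\mathcal F$ is a compact convex set with nonempty interior, diameter $L$ and minimal width $w$.

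### B. Operating environment

The workspace is the whole plane.

**Assumption 2.** The obstacles form an *$(s,a)$-forest*: a finite family of closed discs with radii in $[0,a]$, any two of which are more than $s$ apart.

A pose is *roomy* if the footprint lies in a closed disc that meets no obstacle. The start and goal in [1] are roomy. A *motion* is a continuous path of poses, not necessarily satisfying (1). Section III-D shows that imposing (1) does not change the threshold.

### C. Problem formulation

**Problem 1.** Determine $s^*(\mathcal F,a)$, the infimum of those $s$ such that, in every $(s,a)$-forest, any two roomy poses are joined by a collision-free motion.

## III. Main Results

**Theorem 1.** *Let $b=\min\{L,w+a\}$ and $\kappa=L/b$. For every footprint $\mathcal F$ and every $a\ge0$,*
$$c\sqrt{Lb}\;e^{c\sqrt{\ln\kappa}}\ \le\ s^*(\mathcal F,a)\ \le\ C\sqrt{Lb}\;e^{C\sqrt{\ln\kappa}\,\ln(2+\ln\kappa)}. \tag{2}$$

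### A. Preliminaries

From a roomy pose, the robot can translate inside its free disc until its circumcenter is at the center of that disc. It can then rotate freely. We call this *centering*.

By John's theorem [16], $\mathcal F$ contains an ellipse whose double, about the same center, contains $\mathcal F$. Hence, in a suitable body frame,
$$[-L/6,L/6]\times[-w/6,w/6]\subset\mathcal F. \tag{3}$$

**Lemma 1.** $w/7\le s^*\le L$.

*Proof.* Place points on a large circle, with consecutive distances in $(w/7,w/6]$. The center of the rectangle (3) cannot cross the circle. This gives the lower bound.

If the gaps exceed $L$, center both poses and rotate them to a common heading. At that heading, the positions forbidden by the individual obstacles are pairwise disjoint compact convex sets. Their union has a path-connected complement. ∎

Both main proofs use the following coordinates. Fix a reference point and an axis on the body, and a Cartesian frame in the plane. A *state* $(\tau,z)$, with $|z'|\le1$, represents the pose whose reference point is $(\tau,z(\tau))$ and whose axis points along $(1,z')$.

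**Definition 1.** Given a finite set $P\subset\mathbb R^2$ and $\delta>0$, let
$$N(z,I,r)=\#\{(x,y)\in P:\ x\in I,\ |z(x)-y|\le r\}.$$
The line $z$ is *clear on $I$* if $N(z,I,\delta)=0$. The state $(\tau,z)$ is *free* if $z$ is clear on $[\tau-1,\tau+1]$, and *blocked* otherwise.

### B. Passage through separated forests

The next lemma lets the robot change lanes, provided it has a long enough stretch on which to move back and forth.

**Lemma 2.** *There are constants $C_1,H_0$ with the following property. Let $H\ge H_0$ be an integer with $r_0:=2^H\delta\le1/2$, and put $G=\exp(C_1\sqrt H\ln H)$. Let $I$ have midpoint $\tau_0$ and length at least $G$. Suppose that lines $f_0,g_0$ have slopes in $[-1/2,1/2]$, that $\|f_0-g_0\|_I\le r_0$, and that both satisfy*
$$N(z,I,r)\le \frac{r}{G\delta}\qquad\text{for all } r\ge\delta. \tag{4}$$
*Then $(\tau_0,f_0)$ and $(\tau_0,g_0)$ are joined by a path of free states with $\tau\in I$ and $|z(\tau)-f_0(\tau)|\le2$.*

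*Proof.* See the Appendix. ∎

**Theorem 2.** *The upper bound in (2) holds for all sufficiently large $\kappa$.*

*Proof.* Choose units with $L=1/4$. Put $\delta=2b$ and $H=\lfloor\log_2\kappa\rfloor$, so that $1/4<r_0\le1/2$. Consider an $(s,a)$-forest with
$$s=C_2\sqrt{HG^3\delta},$$
where $C_2$ is a large constant. This $s$ obeys the upper bound in (2), and $s\le1$ for large $\kappa$. Let $P$ be the set of obstacle centers.

Take the circumcenter, which lies in $\mathcal F$, as the reference point. Take the body axis along a narrowest strip containing $\mathcal F$. The $a$-neighborhood of $\mathcal F$ then lies in $[-1/2,1/2]\times[-b,b]$, so free states are collision-free.

Center the start and goal, and choose the frame so that their reference points are $(0,0)$ and $(X,0)$. Both are more than $1/8$ away from $P$.

For $\tau\in[0,X]$, put $I_\tau=[\tau-2G,\tau+2G]$ and choose a random line $z$ as follows.

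- If $0<\tau<X$, take a constant that is uniform in $[-1/8,1/8]$.
- If $\tau\in\{0,X\}$, take the line through $(\tau,0)$ with slope uniform in $[-1/(32G),1/(32G)]$.

In both cases $\|z\|_{I_\tau}\le1/8$, and each point of $P$ is counted in $N(z,I_\tau,r)$ with probability at most $512Gr$. The probability bound needs checking only in the second case with $r\le1/32$. There a counted point has $|y|\le3/32$, hence $|x-\tau|\ge1/16$. The slope must therefore lie in a given interval of length at most $32r$.

By packing, $I_\tau\times[-h,h]$ contains $O(Gh/s^2)$ centers when $h\ge1$. Consequently
$$\mathbb E\sum_{j=0}^{H+2}\frac{N(z,I_\tau,2^j\delta)}{2^j\delta}\le \frac{CHG^2}{s^2}.$$
Some outcome $z_\tau$ thus satisfies $N(z_\tau,I_\tau,r)\le CHG^2r/s^2$ for $\delta\le r\le1$. Packing gives the same bound for $r\ge1$. If $C_2$ is large, $z_\tau$ satisfies (4) on $I_\tau$.

Let $\tau,\tilde\tau\in[0,X]$ with $|\tau-\tilde\tau|\le G$. Lemma 2, applied on $[\tau-G,\tau+G]$, joins $(\tau,z_\tau)$ to $(\tau,z_{\tilde\tau})$. The robot then slides along the clear line $z_{\tilde\tau}$ to $(\tilde\tau,z_{\tilde\tau})$. Finitely many such steps join $(0,z_0)$ to $(X,z_X)$. Rotations at the two ends complete the motion. ∎

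**Remark 1.** After centering, this motion stays in a corridor of width $O(L)$ around the segment from start to goal, extended by $L\kappa^{o(1)}$ at each end. Walls outside that corridor do not affect it.

### C. A cage with wide gaps

For small $\delta>0$ and a small constant $c_1>0$, set
$$M=\big\lfloor e^{c_1\sqrt{\ln(1/\delta)}}\big\rfloor,\qquad s_0=\frac{\sqrt{M\delta}}{100},\qquad R=\frac{s_0}{M}.$$
Note that $Rs_0/\delta=10^{-4}$. We first build a long trap that the robot can neither leave nor enter.

**Lemma 3.** *For sufficiently small $\delta$, there is a finite set $P_0\subset[-3M,3M]\times[-2s_0,2s_0]$, with abscissae at least $s_0$ apart, such that every path of states free for $P_0$ that meets the core*
$$|\tau|\le M,\qquad 0\le z(\tau)\le s_0,\qquad |z'|\le R/(3M) \tag{5}$$
*stays in the box*
$$|\tau|\le 2M,\qquad |z(\tau)|\le 2s_0,\qquad |z'|\le \delta/(2s_0). \tag{6}$$

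*Proof.* Call a line *steep* if $|z'|\ge\delta/(2s_0)$. Let $\mathcal B_\tau$ consist of the steep lines and the lines $z$ for which $(\tau,z)$ is blocked.

*1) Gates.* The *gate* of height $h$ at $(x_0,y_0)$ is the point set
$$\{(x_0+is_0,\ y_0+i\delta):\ i\in\mathbb Z,\ |i|\le\lceil2h/\delta\rceil\}.$$
Its *shadow* is the interval centered at $x_0$ of length
$$(2\lceil2h/\delta\rceil+1)s_0\le4hs_0/\delta+3s_0.$$
If $P_0$ contains the gate and the shadow has length at most 1, then
$$\{z:\ |z(x_0)-y_0|\le h\}\subset\mathcal B_\tau\qquad\text{for }|\tau-x_0|\le1/2. \tag{7}$$
Indeed, for a non-steep $z$ in this set, the numbers $y_0+i\delta-z(x_0+is_0)$ increase in steps between $\delta/2$ and $3\delta/2$. They run from a nonpositive to a nonnegative value, so one has modulus at most $\delta$. The set on the left of (7) is convex.

*2) Placement of the gates.* For $1\le j\le M$, let $I_j=[-M-j,M+j]$. Place gates of height $4R$ at $(\pm(M+j),jR)$, and call them *caps*. Define
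$$n=\lceil\log_{5/4}8M\rceil,\qquad K=10^4M\,16^n,\qquad R_d=\frac R{10}\Big(\frac4K\Big)^d.$$
A *job of depth $d$* is a segment $[f,g]$ in the plane of lines, together with an interval $I$, such that $\|f-g\|_I\le R_d$.

For each $j$, cut every side of the parallelogram $\|z-jR\|_{I_j}=3R$ into 60 equal pieces. These pieces, paired with $I_j$, are the $240M$ jobs of depth 0.

Process the jobs in order of increasing depth. For a job of depth $d$, choose $x_1$ in the second fifth of $I$ and $x_2$ in the fourth fifth. Place gates of height $5R_{d+1}$ at
$$p_1=(x_1,f(x_1)),\qquad p_2=(x_2,g(x_2)).$$
Let $m$ be the line through $p_1$ and $p_2$, and put $e_1=[f,m]$ and $e_2=[m,g]$. Every line in $e_i$ passes through $p_i$, and $e_i$ has $\|\cdot\|_I$-length at most $4R_d$.

If $|I|\le1/2$, the job has no children. Otherwise, cut each $e_i$ into $K$ equal pieces, and pair each piece with each of the two closed parts into which $x_i$ divides $I$. This gives $4K$ children of depth $d+1$. Their intervals have lengths between $|I|/5$ and $4|I|/5$. Hence all depths are at most $n$, and all intervals have length at least $1/10$.

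The shadows of the gates other than caps have total length at most
$$\sum_{d=0}^n480M(4K)^d\Big(\frac{20R_{d+1}s_0}{\delta}+3s_0\Big)\le\frac{M16^n}{K}+1500M(4K)^ns_0. \tag{8}$$
The first term is $10^{-4}$, and the second is at most $e^{C\ln^2M}\sqrt\delta$. For small $c_1$ and $\delta$, the total is below $10^{-3}$. Each cap has a shadow shorter than $1/500$, centered at its own integer.

We can therefore keep all shadows disjoint. A new shadow is no longer than any earlier one, so each earlier shadow forbids centers in an interval of at most twice its own length. Within an allowed interval of length $1/50$, the forbidden centers have measure at most $2/500+2/1000<1/50$.

Let $P_0$ be the union of all gates. Its abscissae are at least $s_0$ apart.

*3) Fences.* A *fence* from $f$ to $g$ over $I$ is a subdivision of $I$ into finitely many closed intervals, each carrying a polygonal path from $f$ to $g$, with two properties:

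- each path lies in $\mathcal B_\tau$ for every $\tau$ in its interval;
- at each subdivision point $\tau$, the two paths are homotopic in $\mathcal B_\tau$ with fixed endpoints.

Fences over the same interval can be concatenated, by passing to a common subdivision.

We claim that each job of depth $d$ has a fence whose paths lie in $\|z-f\|_I\le5R_d$. If the job has no children, the single path $e_1e_2$ works by (7).

Otherwise, argue by induction from the children. Concatenating their fences gives a fence between the ends of $e_i$ over each of the two parts of $I$. Every line on these paths passes within $5R_{d+1}$ of $p_i$, measured vertically. At $\tau=x_i$, both paths thus lie in the convex set (7) of the gate at $p_i$, where they are homotopic. The two fences therefore combine into one over $I$. Now concatenate the results for $i=1,2$.

To check the size bound, note that $\|z\|_I\le9\|z\|_{\tilde I}$ for either part $\tilde I$. The paths therefore stay within $4R_d+45R_{d+1}\le5R_d$ of $f$. This proves the claim.

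Every gate other than a cap is centered on a line of one of these paths. The claim therefore also places $P_0$ in the stated rectangle when $\delta$ is small.

*4) Confinement.* For each $j$, concatenate the 240 fences of depth 0. This gives closed paths, indexed by $\tau\in I_j$, inside the convex set $\|z-jR\|_{I_j}\le4R$.

For $z\notin\mathcal B_\tau$, let $W_j(\tau,z)$ be the winding number around $z$ of the path at $\tau$. Set $W_j=0$ when $\tau\notin I_j$. At either end of $I_j$, the path lies in the convex set (7) of a cap, so $W_j=0$ there too. By the fence properties, $W_j$ is well defined and locally constant.

If $W_j\ne0$, then $\tau\in I_j$ and $\|z-jR\|_{I_j}\le4R$. These conditions define a compact subset of (6) on which $|z'|\le4R/M<\delta/(2s_0)$. A path of free states that has $W_j\neq0$ at one point therefore never leaves this set.

Finally, a free state in the core (5) satisfies $\|z-jR\|_{I_j}\le2R$ for some $j$. Each depth-0 fence for this $j$ lies, together with its piece of the parallelogram, in a ball of radius $R/2$ that misses $z$. Hence $W_j$ equals the winding number of the parallelogram, which is $\pm1$. ∎

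**Theorem 3.** *For all sufficiently large $\kappa$, there is an $(s,a)$-forest with $s\ge c\sqrt{Lb}\,e^{c\sqrt{\ln\kappa}}$ and a roomy pose from which the robot is confined to a bounded region.*

*Proof.* Choose units with $L=24$, use the body frame of (3), and put $\delta=b/12=2/\kappa$. The $a$-neighborhood of $\mathcal F$ contains $[-4,4]\times[-2\delta,2\delta]$. Define
$$\alpha=\frac R{6M},\qquad Z=\frac{\pi M}\alpha,\qquad \Theta(\mathbf x)=\pi\Big(\frac{\|\mathbf x\|}Z-1\Big).$$

Take a square grid of side $M$. For each square meeting the annulus $Z\le\|\mathbf x\|\le2Z$, with center $\mathbf c$, form two frames at $\mathbf c$ whose first axes have directions $\pm\Theta(\mathbf c)$. In each frame, place the traps $P_0+(0,is_0)$ for all integers $|i|\le M/s_0+1$.

A disc of radius $3s_0$ contains at most an absolute number $C_0\ge1$ of the resulting points, counted with multiplicity. Indeed, it meets traps from $O(1)$ frames, it meets $O(1)$ traps in each frame, and it contains at most seven points of each trap.

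Move the points one at a time, each by at most $s_0$ along the first axis of its own frame, so that it ends more than $s_1=s_0/(2C_0)$ from all earlier points. This is possible because at most $C_0$ earlier points matter, and together they forbid at most half of the available segment.

Put a disc of radius $a$ at each moved point. Since $a\le12\delta$, the gaps exceed $s_1/2$ for large $\kappa$. This is the required size.

The traps survive the displacement. In the frame of a trap, a blocked state with $|z'|\le\delta/s_0$ still has a moved point satisfying $|x-\tau|\le2$ and $|z(x)-y|\le2\delta$. That point causes a collision. A collision-free motion is therefore a path of free states as long as $|z'|\le\delta/s_0$. By Lemma 3 and continuity, if it meets a core, it stays in the corresponding box.

Start the robot at the origin, where it is roomy, and suppose that it crosses the annulus. Let $\mathbf x$ be its reference point, and let $\vartheta\in[0,\pi]$ be the unsigned angle between its axis and the global first axis. The continuous function $\vartheta-\Theta(\mathbf x)$ is nonnegative on the inner circle and nonpositive on the outer circle. At some instant in the annulus, the axis therefore has direction $\pm\Theta(\mathbf x)$.

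This direction is within $\alpha$ of one of the two frames of the grid square containing $\mathbf x$. Since $\tan\alpha\le R/(3M)$, the pose lies in a core. The entire motion must then lie in that trap's box, which does not contain the start. This is a contradiction. ∎

*Proof of Theorem 1.* All sufficiently distant poses in a finite forest are roomy. Theorems 2 and 3 therefore give (2) for $\kappa\ge\kappa_0$, where $\kappa_0$ is absolute.

For $\kappa<\kappa_0$, it suffices to show $cL\le s^*\le L$. Lemma 1 gives the upper bound, and it gives the lower bound if $w\ge L/\kappa_0$. Otherwise, apply Theorem 3 with the radius $L/\kappa_0-w$, which is at most $a$. ∎

**Remark 2.** If $a\ge L$, then $s^*=\Theta(L)$, so no method can lower the required gap below a constant fraction of the diameter. If $a\le w$, then $Lb$ is comparable to the area of $\mathcal F$. In the cage, the colliding positions at each heading occupy only a fraction $O(Lb/s^2)$ of any large square. This fraction tends to zero as $\kappa\to\infty$.

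### D. Prescribed-time tube-following control

With gaps smaller than $L$, the heading must be tracked as well. We therefore replace the virtual control point of [1] by a virtual pose, following [15].

**Theorem 4.** *Let Assumptions 1 and 2 hold with $s>s^*(\mathcal F,a)$, and let the forest be known. For any roomy start, roomy goal $\mathbf q^*$, deadline $T>0$ and tolerance $\varepsilon>0$, there is a dynamic feedback for (1) that avoids all collisions and ensures $\|\mathbf q(t)-\mathbf q^*\|<\varepsilon$ for $t\ge T$, with headings taken modulo $2\pi$. It does not use the disturbance bound, and its input is bounded along each solution.*

*Proof.* The collision-free poses form an open set. There is therefore a collision-free $C^1$ reference $\mathbf q_d$ that begins at the start and equals $\mathbf q^*$ for $t\ge T$. Lift headings to $\mathbb R$. Choose $\rho\in(0,\varepsilon/2]$ so that all poses within $2\rho$ of the reference are collision-free.

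Put $\ell=\min\{1,\rho/2\}$, $\mathbf e=(\cos\theta,\sin\theta)$ and $\mathbf e^\perp=(-\sin\theta,\cos\theta)$. With a controller state $\phi$, define
$$\mathbf p=\Big(\bar{\mathbf x}+\ell\cos\phi\,\mathbf e+\tfrac{\ell^2}4\sin2\phi\,\mathbf e^\perp,\ \ \theta+\ell\sin\phi\Big).$$
Then $\|\mathbf p-\mathbf q\|<\rho$ and $\dot{\mathbf p}=\mathbf A(\mathbf u+\mathbf u_d,\dot\phi)$. With the position components written in the basis $\mathbf e,\mathbf e^\perp$,
$$\mathbf A=\begin{bmatrix}1&-\frac{\ell^2}4\sin2\phi&-\ell\sin\phi\\0&\ell\cos\phi&\frac{\ell^2}2\cos2\phi\\0&1&\ell\cos\phi\end{bmatrix},\qquad\det\mathbf A=\frac{\ell^2}2.$$
Let $\mathbf y=\mathbf p-\mathbf q_d$, so that $\|\mathbf y(0)\|<\rho$, and apply
$$(\mathbf u,\dot\phi)=\mathbf A^{-1}\Big(\dot{\mathbf q}_d-\frac{\mathbf y}{\rho^2-\|\mathbf y\|^2}\Big).$$
The error obeys $\dot{\mathbf y}=-\mathbf y/(\rho^2-\|\mathbf y\|^2)+\mathbf A(\mathbf u_d,0)$. The last term is bounded, so $\|\mathbf y\|$ decreases whenever it is close enough to $\rho$. Hence $\sup_t\|\mathbf y\|<\rho$. The input is thus bounded, and $\|\mathbf q-\mathbf q_d\|<2\rho$ at all times. ∎

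**Remark 3.** Every solution of (1) is a motion, so no controller escapes the cage of Theorem 3. Theorem 4 gives no uniform speed bound, and its trajectories may reverse very often.

## IV. Conclusion

For a convex robot moving between roomy poses among separated discs in the plane, the critical gap is $\sqrt{Lb}$ times a factor $\exp((\ln\kappa)^{1/2+o(1)})$. A gap of the order of the diameter, as assumed in InPTC, is thus necessary for round robots or large obstacles. It can be reduced by a power of the aspect ratio for slender robots among small obstacles. The constants are not optimized. It remains open whether the factor $\ln(2+\ln\kappa)$ in (2) is needed, and whether a reactive law can work near the threshold.

## Appendix: Proof of Lemma 2

Call a state *reachable* if it can be reached from $(\tau_0,f_0)$ by a path of the kind stated in the lemma. The reachable states form a relatively open, hence measurable, set. Suppose that $(\tau_0,g_0)$ is not reachable. We bisect at random between a reachable and an unreachable line until no point of $P$ can separate them.

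*1) Random bisection.* Put
$$r_k=2^{-k}r_0,\quad D=\lceil\sqrt H\ln H\rceil,\quad \beta=\lceil\ln^2H\rceil,\quad Q=\lfloor H/D\rfloor,\quad\Lambda=H^{14}.$$
Let $I_0=I$. For $i<Q$, let $I_{i+1}$ be chosen uniformly among the $2^\beta$ equal closed parts of $I_i$. Taking $C_1$ large ensures $|I_Q|\ge2$. For $0\le k\le H$, write $J_k=I_{\lfloor k/D\rfloor}$, with midpoint $\tau_k$.

At step $k=0,\dots,H-1$, let $\xi_k$ be the line whose values at the two ends of $J_k$ are fresh independent variables, uniform in $[-r_k/H,r_k/H]$. Set
$$m_k=\tfrac12(f_k+g_k)+\xi_k.$$
If $(\tau_k,m_k)$ is reachable, put $(f_{k+1},g_{k+1})=(m_k,g_k)$. Otherwise put $(f_{k+1},g_{k+1})=(f_k,m_k)$. Call $k$ a *turn* if steps $k$ and $k+1$ replace different members of the pair.

Induction gives $\|f_k-g_k\|_{J_k}\le(1+2k/H)r_k\le3r_k$. For $k<k'$, each of $f_{k'},g_{k'}$ is a point of $[f_k,g_k]$ plus a combination of $\xi_k,\dots,\xi_{k'-1}$ with coefficients in $[0,1]$. Therefore
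$$\|f_{k'}-f_k\|_{J_{k'-1}}\le4r_k,\qquad \|g_{k'}-f_k\|_{J_{k'-1}}\le4r_k. \tag{9}$$
Also $\sum_k|\xi_k'|\le1/2$. Thus, on the intervals where they are used, all these lines obey the restrictions $|z'|\le1$ and $|z-f_0|\le2$.

For $\lfloor k/D\rfloor\le i\le Q$, define
$$N_i(k)=N(f_k,I_i,10r_k).$$
By (9), the set of points counted in $N_i(k)$ shrinks as $k$ increases.

*2) Two estimates.* For large $H$, the following statements hold simultaneously with positive probability.

**(A)** For $k<k'\le H$ and $\lfloor k/D\rfloor\le i\le Q$,
$$N(m_k,I_i,13r_{k'})\le\Lambda2^{k-k'}N_i(k).$$

**(B)** Suppose that $l<i\le Q$, that $lD\le k\le k'-2$, and that $k'\le(l+1)D$ and $k'-k\le(i-l)\beta$. If $k$ is a turn, then
$$N_i(k')\le\Lambda2^{k-k'}N_i(k).$$

There are $O(H^3)$ instances, so it suffices to show that each fails with probability $O(H^{-4})$.

For (A), condition on all the intervals and on $\xi_0,\dots,\xi_{k-1}$. Since $\|m_k-f_k\|_{J_k}\le2r_k$, only points counted in $N_i(k)$ can contribute. For $x\in J_k$, the variable $\xi_k(x)$ has density at most $H/r_k$. Each point thus contributes with probability at most $26H2^{k-k'}$, and Markov's inequality applies.

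For (B), condition on $I_0,\dots,I_l$ and $\xi_0,\dots,\xi_{k-1}$. Steps $k,\dots,k'-1$ all use the interval $I_l$, so they are independent of $I_i$. Define a measure of mass at most one on lines by
$$\mu(S)=\Pr(k\text{ is a turn and }f_{k'}\in S).$$
We claim that, for $k\le j\le k'$, every $\|\cdot\|_{I_l}$-ball $S$ of radius $r_j$ satisfies
$$\mu(S)\le100H^22^{k-j}. \tag{10}$$
This is trivial for $j\le k+1$. For larger $j$, the event $f_{k'}\in S$ places $f_j$ in the concentric ball of radius $5r_j$, by (9).

Fix one of the at most $2^{j-k}$ replacement patterns for steps $k,\dots,j-1$ in which $k$ is a turn. The line $f_j$ produced by this pattern is $\lambda\xi_k$ plus a term independent of $\xi_k$, for a constant $\lambda\in[1/2,1]$. Indeed, after two steps the coefficients of $\xi_k$ in the pair are $1/2$ and $1$, and later steps only average them. This line falls in the ball with probability at most $(10Hr_j/r_k)^2$. Summing over the patterns proves (10).

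Next, define the following function of a line $z$, which depends on $I_i$:
$$\Phi(z)=\mu\{\tilde z:\ \min\nolimits_{I_i}|z-\tilde z|\le20r_{k'}\}.$$
If $\|z-\tilde z\|_{I_l}=\Delta$, the points of $I_l$ where $|z-\tilde z|\le20r_{k'}$ form an interval of relative length at most $\min\{1,80r_{k'}/\Delta\}$. The interval $I_i$ is uniform among $2^{(i-l)\beta}\ge2^{k'-k}$ equal parts of $I_l$. Hence, for each fixed $z$,
$$\mathbb E\,\Phi(z)\le2\cdot2^{k-k'}+\int\min\Big\{1,\frac{80r_{k'}}{\|z-\tilde z\|_{I_l}}\Big\}\,d\mu(\tilde z)\le CH^32^{k-k'}.$$
For the last step, split the integral at the radii $r_k,\dots,r_{k'}$ and use (10).

Put $\gamma=H^72^{k-k'}$. By independence and Markov's inequality, $\Phi(f_{k'})>\gamma$ has probability $O(H^{-4})$.

Now fix $I_i$ and a point $(x,y)$ counted in $N_i(k)$. Consider the set
$$S=\{z:\ |z(x)-y|\le10r_{k'},\ \Phi(z)\le\gamma\}.$$
If $S$ contains a line $z$, then $\mu(S)\le\Phi(z)\le\gamma$, so $\mu(S)\le\gamma$ in every case. Restricted to the event that $k$ is a turn and $\Phi(f_{k'})\le\gamma$, the expectation of $N_i(k')$ is therefore at most $\gamma N_i(k)$. Markov's inequality adds at most $H^{-7}$ to the failure probability. This proves the estimate for (B).

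Fix an outcome for which (A) and (B) hold.

*3) Control of the counts.* Fix $i\le Q$, and put
$$\psi(k)=\max\Big\{\frac{13\cdot2^H}G,\ \max_{j\le k}2^jN_i(j)\Big\}.$$
By (4), $\psi(0)=13\cdot2^H/G$. For each $l<i$, divide $[lD,(l+1)D]$ into $\lceil D/((i-l)\beta)\rceil$ blocks with integer endpoints and length at most $(i-l)\beta$. We claim that every block $[k_1,k_2]$ satisfies
$$\psi(k_2)\le\Lambda^2\psi(k_1). \tag{11}$$

Take $k'\in(k_1,k_2]$. Let $k$ be the first turn in $[k_1,k'-2]$, or let $k=k'$ if there is none. Steps $k_1,\dots,k-1$ all replace the same member of the pair. Some line $z\in\{f_{k_1},g_{k_1}\}$ therefore still belongs to the pair at level $k$, and
$$N_i(k)\le N(z,I_i,13r_k).$$
This line is $f_0$, $g_0$, or $m_j$ for some $j<k_1$. Using (4) in the first two cases and (A) in the third gives $2^kN_i(k)\le\Lambda\psi(k_1)$. If $k<k'$, apply (B) as well. In either case $2^{k'}N_i(k')\le\Lambda^2\psi(k_1)$, which proves (11).

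The number of blocks is at most
$$\nu=Q+\frac D\beta(1+\ln H)=O(\sqrt H).$$
Put $\Gamma=2^D\Lambda^{2\nu}=\exp(O(\sqrt H\ln H))$. Given $k\le H$, take $i=\lfloor k/D\rfloor$. Then (11) and monotonicity give
$$N(f_k,J_k,10r_k)\le N_i(iD)\le\frac{13\,\Gamma\,2^{H-k}}G. \tag{12}$$
Choose $C_1$ so large that $G>13\Lambda\Gamma$.

*4) The contradiction.* By (12) and (A) with $k'=H$, we have $N(m_k,J_k,13\delta)<1$. Thus $m_k$ is clear on $J_k$. By (4), $f_0$ and $g_0$ are clear on $I$. It follows that $f_{k+1}$ and $g_{k+1}$ are clear on $J_k$.

Since $|J_{k+1}|\ge2$, the robot can slide along either line between $\tau_k$ and $\tau_{k+1}$. By induction, $(\tau_k,f_k)$ is reachable and $(\tau_k,g_k)$ is not, for every $k\le H$.

At level $H$, however, (12) gives $N(f_H,J_H,10\delta)=0$, while $\|f_H-g_H\|_{J_H}\le3\delta$. Every line in $[f_H,g_H]$ is therefore clear on $J_H$. This makes $(\tau_H,g_H)$ reachable, a contradiction. ∎

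## References

[1] X. Shao, B. Zhang, H. Zhi, J. G. Romero, B. Fan, Q. Hu, and D. Navarro-Alarcon, "InPTC: Integrated planning and tube-following control for prescribed-time collision-free navigation of wheeled mobile robots," arXiv:2312.11930.

[2] O. Arslan and D. E. Koditschek, "Sensor-based reactive navigation in unknown convex sphere worlds," *Int. J. Robot. Res.*, vol. 38, 2019.

[3] S. Berkane, "Navigation in unknown environments using safety velocity cones," in *Proc. American Control Conf.*, 2021.

[4] L. Smaili and S. Berkane, "Real-time sensor-based feedback control for obstacle avoidance in unknown environments," arXiv:2403.08614.

[5] S. Kousik et al., "Bridging the gap between safety and real-time performance in receding-horizon trajectory design for mobile robots," arXiv:1809.06746.

[6] N. Alon, "Uniformly discrete forests with poor visibility," *Combin. Probab. Comput.*, vol. 27, 2018.

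[7] F. Adiceam, "Around the Danzer problem and the construction of dense forests," arXiv:2010.06756.

[8] A. Varava et al., "Free space of rigid objects: Caging, path non-existence, and narrow passage detection," arXiv:2002.02715.

[9] S. Karaman and E. Frazzoli, "High-speed flight in an ergodic forest," in *Proc. IEEE Int. Conf. Robot. Autom.*, 2012.

[10] K. J. Falconer, "Sets with prescribed projections and Nikodym sets," *Proc. London Math. Soc.*, vol. 53, 1986.

[11] A. Chang and M. Csörnyei, "The Kakeya needle problem and the existence of Besicovitch and Nikodym sets for rectifiable sets," *Proc. London Math. Soc.*, vol. 118, 2019.

[12] C. H. Bennett, "Time/space trade-offs for reversible computation," *SIAM J. Comput.*, vol. 18, 1989.

[13] R. Kaufman, "On Hausdorff dimension of projections," *Mathematika*, vol. 15, 1968.

[14] M. Hochman and P. Shmerkin, "Local entropy averages and projections of fractal measures," *Ann. of Math.*, vol. 175, 2012.

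[15] P. Morin and C. Samson, "Practical stabilization of driftless systems on Lie groups: The transverse function approach," *IEEE Trans. Autom. Control*, vol. 48, 2003.

[16] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant*. Interscience, 1948.
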